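\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\begin{document}

\title{Model-based reinforcement learning for optimal tracking can require
quadratically many fixed extrapolation points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to a constant factor, the worst-case number of fixed
Bellman error extrapolation points needed to meet the rank condition of
model-based reinforcement learning for optimal tracking. The drift dynamics are
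affine in $P\geq1$ unknown parameters, the value function is represented exactly
by $L$ basis functions, and the points are selected before the parameters are
identified. The number of points that ensures full rank at the ideal weights, for
every possible parameter, is of order $L(L+P)$. In particular, a smooth example
with six states, one input, and a single unknown parameter requires $L^{2}/16$
points, so no constant oversampling ratio is sufficient. In a companion example,
every smaller set of points admits, for some value of the parameter, a positive
definite value estimate that has zero Bellman error at all the points and whose
policy fails to track from an open set of initial states. A quantitative bound
shows that the loss of excitation can extend to a quarter of the parameter range.
\end{abstract}

\section{Introduction}

Online actor-critic methods approximate the solution of a
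Hamilton-Jacobi-Bellman (HJB) equation by reducing its residual, the Bellman error
(BE). In results such as \cite{Vamvoudakis2010,Kamalapurkar2015}, the BE is
available only along the system trajectory, and convergence relies on persistence
of excitation. In model-based reinforcement learning (RL), an identified model is
used to evaluate the BE at $N$ preselected points as well (cf.
\cite{Kamalapurkar2016,Kamalapurkar2017}). Persistence of excitation is then
replaced by a rank condition: the regressors at the $N$ points must span the
$L$-dimensional weight space.

The regressors depend on the parameter estimates and on the policy, and neither is
known when the points are selected. In their solution of the tracking problem,
Kamalapurkar, Andrews, Walters, and Dixon \cite{Kamalapurkar2017} recommend
oversampling, $N\gg L$, as a heuristic, and they ask for conditions that can be
checked in advance. In this paper, the objective is to determine how much
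oversampling any such condition has to demand. No lower bound other than $N\geq L$
appears to have been available.

Related results suggest that a nearly linear number of points should be enough.
For one known model and one stabilizing policy, the components of the regressor
are linearly independent functions \cite{Beard1997}, so $L$ points suffice. For
analytic systems with $r$ parameters, $2r+1$ generic experiments distinguish all
distinguishable parameters \cite{Sontag2002}. Nearly linear designs serve all
policies at once in discounted Markov decision processes whose action-value
functions are all nearly linear in the features \cite{Lattimore2020}. A nearly
linear batch size is obtained in \cite{Yao2026} for discounted, uniformly elliptic
diffusions with a well-conditioned feature covariance.

Known negative results do not settle the question. Analyticity is shown to be
essential in \cite{Sontag2002} by means of bump functions, an idea that is also
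used here. However, the responses in that example are arbitrary smooth functions
of the parameter, whereas the BE is affine in the parameter and quadratic in the
weights, and the ideal weights are tied to the parameter by the HJB equation. The
lower bounds for batch RL in \cite{Zanette2021} rely on a rich family of unknown
transitions and rewards. The poor BE minimizer in \cite{Lee2026} relies on a basis
that cannot represent the value function. In the main examples of this paper, the
model is known up to one scalar and the basis is exact.

The contributions, all for exact bases and for points that are fixed before the
parameters are known, are: 1) A smooth system of fixed dimension with one unknown
parameter for which full rank at the ideal weights, for all values of the
parameter, requires $L^{2}/16$ points, 2) A companion system for which fewer
points leave, at some parameter value, a spurious zero of the sampled BE whose
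policy fails to track, 3) For each $N\geq L\geq32$, a system for which any $N$
points give relative excitation at most $8\exp(-L^{2}/(128N))$ on a quarter of the
parameter range, 4) The worst-case order $L(L+P)$ for $P$ parameters, attained by
points that are selected a priori. The lower bounds are the main results. Their
construction is a converse HJB design in the sense of \cite{Nevistic1996}. The
matching upper bound combines two known devices: lifting the Bellman equation to a
linear one (cf. \cite{Weisz2021}) and selecting points by maximizing a determinant
(cf. \cite{Awerbuch2008}).

\section{Problem formulation and exact solution}

Consider the system
\[
\dot{x}=f_{\theta}(x)+g(x)u,\qquad
f_{\theta}\triangleq f_{0}+\sum_{l=1}^{P}\theta_{l}f_{l},
\]
where $x\in\R^{n}$, $u\in\R^{m}$, the functions $f_{l}$ and $g$ are known, and
$\theta$ is an unknown element of a known set $\Theta\subset\R^{P}$.\footnote{The
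neural network model of the drift in \cite{Kamalapurkar2017} has this form when
its reconstruction error is zero. In that case, $P$ is the number of output-layer
weights.} The desired trajectory satisfies $\dot{x}_{d}=h_{d}(x_{d})$ and lies in
a compact, forward invariant set $X_{d}$.

\begin{assumption}\label{ass:match}
\cite{Kamalapurkar2015,Kamalapurkar2017} The functions $f_{l}$, $g$, and $h_{d}$
are locally Lipschitz. The matrix $g$ has full column rank, and both $g$ and
$g^{+}\triangleq(g^{T}g)^{-1}g^{T}$ are bounded. For all $\theta\in\Theta$ and
$x_{d}\in X_{d}$, the vector $h_{d}(x_{d})-f_{\theta}(x_{d})$ is in the range of
$g(x_{d})$.
\end{assumption}

Let $e\triangleq x-x_{d}$,
$u_{d}\triangleq g^{+}(x_{d})(h_{d}(x_{d})-f_{\theta}(x_{d}))$, and
$\mu\triangleq u-u_{d}$. The state
$\zeta\triangleq(e,x_{d})\in\Z\triangleq\R^{n}\times X_{d}$ satisfies
$\dot{\zeta}=F_{\theta}(\zeta)+G(\zeta)\mu$, where
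\[
F_{\theta}\triangleq
\begin{bmatrix}f_{\theta}(e+x_{d})+g(e+x_{d})u_{d}-h_{d}(x_{d})\\ h_{d}(x_{d})\end{bmatrix},
\qquad
G\triangleq\begin{bmatrix}g(e+x_{d})\\ 0\end{bmatrix}.
\]
These formulas define $F_{\theta}$ for all $\theta\in\R^{P}$, and $F_{\theta}$ is
affine in $\theta$. The cost is $\int_{0}^{\infty}(Q(e)+\mu^{T}R\mu)\,dt$, where
the continuous function $Q$ and the symmetric matrix $R$ are positive definite and
independent of $\theta$. The optimal value function is denoted by
$V_{\theta}^{*}$.

\section{Bellman error}

Given a continuously differentiable basis $\sigma:\R^{2n}\to\R^{L}$, a weight
vector $w\in\R^{L}$ defines the value estimate $w^{T}\sigma$ and the policy
$\hat{\mu}(\zeta,w)\triangleq-\frac{1}{2}R^{-1}G^{T}\nabla\sigma^{T}w$. With
$G_{\sigma}\triangleq\nabla\sigma GR^{-1}G^{T}\nabla\sigma^{T}$, the BE and the
regressor are
\begin{align}
\delta(\zeta,\theta,w)&\triangleq Q(e)+w^{T}\nabla\sigma F_{\theta}
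-\tfrac{1}{4}w^{T}G_{\sigma}w,\label{eq:delta}\\
\omega(\zeta,\theta,w)&\triangleq\nabla\sigma\,(F_{\theta}+G\hat{\mu})
=\nabla\sigma F_{\theta}-\tfrac{1}{2}G_{\sigma}w.\label{eq:omega}
\end{align}
Thus, $\omega$ is the gradient of $\delta$ with respect to $w$, and
$\delta(\cdot,\theta,w)\equiv0$ is the HJB equation. A pair $(\theta,w)$ is called
\emph{admissible} if, from every initial state in $\Z$, the system
$\dot{\zeta}=F_{\theta}+G\hat{\mu}(\zeta,w)$ has a solution on $[0,\infty)$ along
which $e\to0$. The following assumption removes function approximation error from
the problem.

\begin{assumption}\label{ass:exact}
The components of $\sigma$ are linearly independent on $\Z$ and vanish on
$\{0\}\times X_{d}$. For each $\theta\in\Theta$, there is a vector $W_{\theta}$
such that $V_{\theta}^{*}=W_{\theta}^{T}\sigma$ and
$\delta(\cdot,\theta,W_{\theta})=0$ on $\Z$, and $(\theta,W_{\theta})$ is
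admissible.
\end{assumption}

Data that satisfy Assumptions \ref{ass:match} and \ref{ass:exact} are called an
\emph{exact problem}. The problem is called \emph{smooth} if $f_{l}$, $g$,
$h_{d}$, $Q$, and $\sigma$ are infinitely differentiable.

\section{Simulation of experience}

Let $S\subset\Z$ be a set of $N$ extrapolation points. The controller in
\cite{Kamalapurkar2017} maintains a parameter estimate $\hat{\theta}$, critic
weights $\hat{W}_{c}$, actor weights $\hat{W}_{a}$, and a positive definite gain
matrix $\Gamma$. Apart from terms that are evaluated at the current state and
vanish when $\nabla\sigma(\zeta(t))=0$, its weight update laws are
\begin{align}
\dot{\hat{W}}_{c}&=-\frac{\eta_{c2}}{N}\Gamma\sum_{\zeta\in S}
\frac{\omega_{\zeta}}{\rho_{\zeta}}\hat{\delta}_{\zeta},\label{eq:critic}\\
\dot{\hat{W}}_{a}&=-\eta_{a1}(\hat{W}_{a}-\hat{W}_{c})-\eta_{a2}\hat{W}_{a}
+\sum_{\zeta\in S}\frac{\eta_{c2}G_{\sigma}(\zeta)\hat{W}_{a}\omega_{\zeta}^{T}}
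{4N\rho_{\zeta}}\hat{W}_{c},\label{eq:actor}
\end{align}
where $\eta_{c2},\eta_{a1},\eta_{a2},\nu>0$ are constants,
$\omega_{\zeta}\triangleq\omega(\zeta,\hat{\theta},\hat{W}_{a})$,
$\rho_{\zeta}\triangleq1+\nu\omega_{\zeta}^{T}\Gamma\omega_{\zeta}$, and
\begin{equation}
\hat{\delta}_{\zeta}\triangleq\delta(\zeta,\hat{\theta},\hat{W}_{c})
+\tfrac{1}{4}(\hat{W}_{a}-\hat{W}_{c})^{T}G_{\sigma}(\zeta)(\hat{W}_{a}-\hat{W}_{c}).
\label{eq:deltahat}
\end{equation}
The rank condition \cite[Assumption 4]{Kamalapurkar2017} is
\begin{equation}
\inf_{t\geq0}\lambda_{\min}(\Lambda(t))>0,\qquad
\Lambda\triangleq\frac{1}{N}\sum_{\zeta\in S}
\frac{\omega_{\zeta}\omega_{\zeta}^{T}}{\rho_{\zeta}}.\label{eq:rank}
\end{equation}

\begin{defn}
The set $S$ is \emph{exciting at} $\theta\in\Theta$ if the vectors
$\omega(\zeta,\theta,W_{\theta})$, $\zeta\in S$, span $\R^{L}$. It is
\emph{conclusive at} $\theta$ if, for every $w\in\R^{L}$,
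$\delta(\cdot,\theta,w)=0$ on $S$ implies $\delta(\cdot,\theta,w)=0$ on $\Z$.
\end{defn}

If $S$ is not exciting at $\theta$, then (\ref{eq:rank}) fails, for all gains, on
every run in which $(\hat{\theta},\hat{W}_{a})$ reaches or accumulates at
$(\theta,W_{\theta})$, because $\rho_{\zeta}\geq1$. The stability theorem in
\cite{Kamalapurkar2017} concerns a ball of initial errors centered at zero. Hence,
any a priori guarantee of (\ref{eq:rank}) over such a ball requires $S$ to be
exciting at every $\theta\in\Theta$. Conclusiveness is the property that allows
the sampled BE to certify a solution of the HJB equation.

Let $\mathcal{F}$ be the space of functions on $\Z$ spanned by $Q$, the entries of
$\nabla\sigma F_{\theta}$ for $\theta\in\R^{P}$, and the entries of $G_{\sigma}$.
Since $F_{\theta}$ is affine in $\theta$ and $G_{\sigma}$ is symmetric,
\begin{equation}
\dim\mathcal{F}\leq D\triangleq1+L(P+1)+\tfrac{1}{2}L(L+1).\label{eq:D}
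\end{equation}
Throughout, the compact operating domain $\C\subset\Z$ is taken large enough that
no nonzero element of $\mathcal{F}$ vanishes on all of $\C$, which is possible
because $\mathcal{F}$ is finite-dimensional. The \emph{relative excitation} is
defined as
\[
\gamma(S,\theta)\triangleq\inf_{v\neq0}
\frac{\max_{\zeta\in S}|v^{T}\omega(\zeta,\theta,W_{\theta})|}
{\max_{\zeta\in\C}|v^{T}\omega(\zeta,\theta,W_{\theta})|}.
\]
It is invariant under invertible linear changes of the basis, so it cannot be made
small by scaling. The proof of the following upper bound also shows that the
denominator is positive.

\begin{thm}\label{thm:upper}
For every exact problem, there is a set $S\subset\C$ of at most $D$ points,
determined by the known data, that is exciting and conclusive and satisfies
$\gamma(S,\theta)\geq1/D$ at every $\theta\in\Theta$. Furthermore, every compact
set of admissible pairs has a neighborhood such that (\ref{eq:rank}) holds
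provided $(\hat{\theta},\hat{W}_{a})$ remains in that neighborhood and $\Gamma$ is
bounded.
\end{thm}

\begin{IEEEproof}
Let the components of $\Phi:\Z\to\R^{N}$ be a basis of $\mathcal{F}$, and let
$S=\{\zeta_{1},\dots,\zeta_{N}\}$ maximize
$|\det[\Phi(\zeta_{1})\;\cdots\;\Phi(\zeta_{N})]|$ over $\C^{N}$. The maximum is
positive by the choice of $\C$. By Cramer's rule, each $\Phi(\zeta)$ with
$\zeta\in\C$ is a combination of $\Phi(\zeta_{1}),\dots,\Phi(\zeta_{N})$ with
coefficients in $[-1,1]$. Hence, $\max_{\C}|\varpi|\leq D\max_{S}|\varpi|$ for all
$\varpi\in\mathcal{F}$, and an element of $\mathcal{F}$ that vanishes on $S$
vanishes on $\Z$. By (\ref{eq:delta}) and (\ref{eq:omega}), the functions
$\delta(\cdot,\theta,w)$ and $v^{T}\omega(\cdot,\theta,w)$ belong to $\mathcal{F}$
for all $\theta$, $v$, and $w$. In particular, $S$ is conclusive.

Let $(\theta,w)$ be admissible and suppose that $v^{T}\omega(\cdot,\theta,w)$
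vanishes on $S$, and hence, on $\Z$. As in \cite{Beard1997}, the function
$v^{T}\sigma$ is then constant along closed-loop solutions. It tends to zero along
those with $e\to0$, so $v^{T}\sigma=0$ on $\Z$ and $v=0$. Therefore, the
regressors on $S$ span $\R^{L}$ at every admissible pair. In particular, $S$ is
exciting and $\gamma\geq1/D$. The last claim follows from continuity of $\omega$
in $(\theta,w)$ and compactness.
\end{IEEEproof}

\begin{rem}
For a fixed policy $w$, the entries of $\omega(\cdot,\theta,w)$,
$\theta\in\R^{P}$, span a space of dimension at most $L(P+1)$. Thus, for $P=1$,
there are $2L$ points that give full rank at every $\theta$ for which $(\theta,w)$
is admissible. A superlinear lower bound for $P=1$ must therefore come from the
dependence of the \emph{optimal policy} on $\theta$.
\end{rem}

\section{System construction}\label{sec:system}

In a part of the state space of the system developed in this section, the state
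travels around circles. The input can move the state from one circle to another
only on $K$ disjoint arcs, and its optimal effect on the $j$th arc is proportional
to a prescribed polynomial $p_{j}(\theta)$. The technical challenge is to make
this behavior exactly optimal in a fixed dimension, with a drift that is affine in
$\theta$, a cost that is independent of $\theta$, and value functions that span a
space of small dimension. To that end, two states $a$ and $b$ are made to relax
toward $\theta$, and the cost is polynomial in these states.

Let $\Theta\triangleq[-\frac{1}{2},\frac{1}{2}]$. The data of the construction are
integers $K\geq1$, $d\geq1$, and $L\geq2d+2$, a constant $\kappa\in\{0,1\}$, and
polynomials $p_{1},\dots,p_{K}$ of degree at most $d$ that are nonnegative and
have no common zero on $[-1,1]$. The state is
$x=(\xi,x_{a},x_{b},z)\in\R^{3}\times\R^{3}$. The development uses the coordinates
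\[
a\triangleq\tanh x_{a},\qquad b\triangleq\tanh x_{b},\qquad
s\triangleq\|\xi\|,\qquad y\triangleq\xi_{3}/s,
\]
and the azimuth $\varphi$ of $\xi$.\footnote{Vector fields are written as
differential operators, so that $XU$ is the derivative of $U$ along $X$. The
fields $\partial_{a}=\cosh^{2}(x_{a})\partial_{x_{a}}$, $\partial_{b}$, and
$s\partial_{s}=\xi\cdot\nabla_{\xi}$ are smooth on $\R^{6}$. The fields
$\partial_{\varphi}$ and $\partial_{y}$ are used only where $s\geq4$ and
$|y|\leq\frac{1}{2}$.}

Let $\mathcal{P}$ be the space of polynomials in $(a,\theta)$ of total degree at
most $2d$, let $\mathcal{P}_{0}\subset\mathcal{P}$ consist of the polynomials in
$a$ alone, and let $A\triangleq(\theta-a)\partial_{a}$, regarded as a linear
operator on $\mathcal{P}$.

\begin{lem}\label{lem:steer}
For any $t_{0}<t_{1}$ and $c^{-},c^{+}\in\mathcal{P}$, there is a smooth function
$q:[t_{0},t_{1}]\to\mathcal{P}_{0}$, vanishing near $t_{0}$ and $t_{1}$, such that
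the solution of $\partial_{t}c+Ac=-q$ with $c(t_{0})=c^{-}$ satisfies
$c(t_{1})=c^{+}$. The function $q$ can be selected to depend linearly on
$(c^{-},c^{+})$.
\end{lem}

\begin{IEEEproof}
The polynomials $\theta^{l-i}(a-\theta)^{i}$, $i=0,\dots,l$, form a basis of the
homogeneous polynomials of degree $l$, and they are eigenvectors of $A$ with the
distinct eigenvalues $-i$. By the binomial theorem, $a^{l}$ has a nonzero
coefficient on each of them. Hence, the spaces $A^{i}\mathcal{P}_{0}$, $i\geq0$,
span $\mathcal{P}$. A linear functional that annihilates
$\int\exp(A(t-t_{1}))q(t)\,dt$ for every smooth, compactly supported $q$
annihilates $\exp(A(t-t_{1}))\mathcal{P}_{0}$ for all $t\in[t_{0},t_{1}]$.
Differentiation at $t_{1}$ shows that the functional is zero. The map from $q$ to
this integral is therefore onto $\mathcal{P}$, and a linear right inverse yields
the claim.
\end{IEEEproof}

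Select disjoint closed intervals $I_{1},\dots,I_{K}\subset(0,2\pi)$, called arcs,
and a smooth $2\pi$-periodic function $\beta$ with values in $[0,1]$ that is
supported in the interiors of the arcs and attains the value $1$ on each of them.
Let $p(\varphi,\cdot)\triangleq p_{j}$ for $\varphi\in I_{j}$ and
$p(\varphi,\cdot)\triangleq0$ off the arcs, and define
\[
H(\varphi,\theta)\triangleq\tfrac{1}{4}\beta^{2}(\varphi)p^{2}(\varphi,\theta),
\qquad
\overline{H}(\theta)\triangleq\frac{1}{2\pi}\int_{0}^{2\pi}H(\varphi,\theta)\,d\varphi,
\qquad
\underline{H}\triangleq\min_{[-1,1]}\overline{H}>0.
\]
For a polynomial $\varpi$ of degree at most $2d$, the polynomial
\[
B[\varpi](a,\theta)\triangleq\int_{0}^{a}\frac{\varpi(\theta)-\varpi(t)}{\theta-t}\,dt
\]
belongs to $\mathcal{P}$ and satisfies $AB[\varpi]=\varpi(\theta)-\varpi(a)$.

Three smooth, $2\pi$-periodic, $\mathcal{P}$-valued functions of $\varphi$ are now
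defined. The first is
$c_{0}\triangleq B[\overline{H}]+\int_{0}^{\varphi}(H(t,\theta)-\overline{H}(\theta))\,dt$,
which satisfies
\begin{equation}
(\partial_{\varphi}+A)c_{0}=H(\varphi,\theta)-\overline{H}(a).\label{eq:c0}
\end{equation}
The other two are prescribed on the arcs as
\begin{equation}
c_{1}\triangleq p_{j}(\theta),\qquad
c_{2}\triangleq B[p_{j}]-\varphi\,p_{j}(\theta),\qquad\varphi\in I_{j}.
\label{eq:arcs}
\end{equation}
On $I_{j}$, they satisfy
\begin{equation}
(\partial_{\varphi}+A)c_{1}=-q_{1}(\varphi,a),\qquad
(\partial_{\varphi}+A)c_{2}=-q_{2}(\varphi,a),\label{eq:c12}
\end{equation}
with $q_{1}=0$ and $q_{2}=p_{j}(a)$. Extend $q_{1}$ and $q_{2}$ to smooth,
periodic, $\mathcal{P}_{0}$-valued functions. In each gap between consecutive
arcs, add the correction from Lemma \ref{lem:steer} that makes the solution of
(\ref{eq:c12}) arrive at the value prescribed on the next arc. The resulting
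functions $c_{1}$ and $c_{2}$ are smooth and periodic, and they satisfy
(\ref{eq:c12}) for all $\varphi$, with $q_{1}$ and $q_{2}$ independent of
$\theta$.

Fix $\varepsilon\in(0,\frac{1}{2})$ such that
\begin{equation}
\varepsilon\left(|q_{1}(\varphi,a)|+|q_{2}(\varphi,b)|+p(\varphi,b)\right)
\leq\tfrac{1}{2}\underline{H}\label{eq:eps}
\end{equation}
for all $\varphi$ and all $a,b\in[-1,1]$, and define
\[
c\triangleq c_{0}(\varphi,a,\theta)+y\,c_{1}(\varphi,a,\theta)
+\varepsilon\,c_{2}(\varphi,b,\theta).
\]
Let $k(\xi)\leq\varepsilon/4$ be a smooth function that vanishes for $\varphi$ off
the arcs. It is specified in Section \ref{sec:value}. The circulating drift is
defined as
\[
X_{1}\triangleq\partial_{\varphi}+k\,\partial_{y}+(\theta-a)\partial_{a}
+(1-k/\varepsilon)(\theta-b)\partial_{b}.
\]
By (\ref{eq:arcs}), the terms of $X_{1}c$ that contain $k$ add up to
$kp(\varphi,\theta)-k(p(\varphi,\theta)-p(\varphi,b))=kp(\varphi,b)$, and
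$\frac{1}{4}(\beta\partial_{y}c)^{2}=H$. Using (\ref{eq:c0}) and (\ref{eq:c12}),
\begin{equation}
Q_{1}+X_{1}c-\tfrac{1}{4}(\beta\partial_{y}c)^{2}=0,\qquad
Q_{1}\triangleq\overline{H}(a)+yq_{1}(\varphi,a)+\varepsilon q_{2}(\varphi,b)
-kp(\varphi,b).\label{eq:local}
\end{equation}
The function $Q_{1}$ is independent of $\theta$. Since $p\geq0$ and
$k\leq\varepsilon/4$, (\ref{eq:eps}) gives $Q_{1}\geq\underline{H}/2$ for
$|y|\leq\varepsilon$. No lower bound on $k$ is needed.

The identity in (\ref{eq:local}) is an HJB equation near a family of circles. To
connect it to the origin, let $\upsilon(y)$ be a smooth function that equals $1$
for $|y|\leq\frac{1}{2}$ and vanishes near $y=\pm1$. The function $\upsilon c$ is
the sum of a polynomial in $(a,\theta)$ and a polynomial in $(b,\theta)$, whose
coefficients are smooth functions of $\xi/s$ on the unit sphere. Apply Lemma
\ref{lem:steer} on $[0,1]$ to steer these two polynomials to $a^{2}$ and $b^{2}$,
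respectively, and add the results. Since the steering inputs are linear in the end
points, the sum is a smooth function $\tilde{c}(\tau,\xi/s,a,b,\theta)$, and
\[
\tilde{c}|_{\tau=0}=\upsilon c,\qquad\tilde{c}|_{\tau=1}=a^{2}+b^{2},\qquad
\left(\partial_{\tau}+(\theta-a)\partial_{a}+(\theta-b)\partial_{b}\right)\tilde{c}=-q_{3},
\]
where $q_{3}$ is bounded and independent of $\theta$.

Let $\tau(s)$ be smooth and nonincreasing, with $\tau=1$ for $s\leq2$ and $\tau=0$
for $s\geq3$, and let $\lambda_{1}\triangleq-s\tau'(s)\geq0$. Let
$\lambda_{0}(s)\in[0,1]$ be smooth, with $\lambda_{0}=1$ for $s\leq1$ and
$\lambda_{0}=0$ for $s\geq2$. For a constant $M>0$, define
\begin{align*}
U&\triangleq Ms^{2}+\tilde{c}(\tau(s),\xi/s,a,b,\theta),\\
X_{0}&\triangleq-s\partial_{s}
+\lambda_{1}\left((\theta-a)\partial_{a}+(\theta-b)\partial_{b}\right)
-\lambda_{0}\left(a\partial_{a}+b\partial_{b}\right).
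\end{align*}
Since $U=Ms^{2}+a^{2}+b^{2}$ for $s\leq2$, the function $U$ is smooth, and
\begin{equation}
Q_{0}+X_{0}U=0,\qquad
Q_{0}\triangleq2Ms^{2}+\lambda_{1}q_{3}+2\lambda_{0}(a^{2}+b^{2}).\label{eq:base}
\end{equation}
The functions $\tilde{c}$ and $\lambda_{1}q_{3}$ are bounded for
$\theta\in\Theta$, $\lambda_{1}$ vanishes for $s\leq2$, and $a^{2}+b^{2}<2$.
Hence, $M$ can be fixed so large that $U$ and $Q_{0}$ are bounded above and below
by positive multiples of $s^{2}+a^{2}+b^{2}$, uniformly in $\theta\in\Theta$.

Finally, let $\chi(s,y)\in[0,1]$ be smooth, supported in
$(4,7)\times(-\varepsilon,\varepsilon)$, and equal to $1$ on
$[5,6]\times[-\varepsilon/2,\varepsilon/2]$. With
$X\triangleq(1-\chi^{2})X_{0}+\chi^{2}X_{1}$ and
$Y\triangleq\chi\beta\,\partial_{y}$, the system and the cost are defined as
\begin{equation}
f_{\theta}\triangleq X+zY,\qquad g\triangleq Y+\partial_{z},\qquad
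Q\triangleq(1-\chi^{2})Q_{0}+\chi^{2}Q_{1}+z^{2},\qquad R\triangleq1.
\label{eq:plant}
\end{equation}
These data are smooth, $f_{\theta}$ is affine in $\theta$, and $g$ and $Q$ are
independent of $\theta$. The function $Q$ is bounded below by a positive multiple
of $s^{2}+a^{2}+b^{2}+z^{2}$. The vector $g$ is bounded, its last entry is $1$,
and $f_{\theta}(0)=0$. Hence, Assumption \ref{ass:match} holds with $X_{d}=\{0\}$
and $h_{d}=0$, in which case $e=x$ and $\mu=u$. Moving desired trajectories are
treated in Remark \ref{rem:tracking}.

\section{Value function representation}\label{sec:value}

For any smooth function $\tilde{U}$ that is independent of $z$,
\begin{equation}
Q+f_{\theta}(\tilde{U}+z^{2})-\tfrac{1}{4}\left(g(\tilde{U}+z^{2})\right)^{2}
=Q-z^{2}+X\tilde{U}-\tfrac{1}{4}(Y\tilde{U})^{2},\label{eq:reduce}
\end{equation}
where $f_{\theta}$ and $g$ act as differential operators. On the support of
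$\chi$, $U=Ms^{2}+c$, and $X_{1}s=Ys=0$. Thus, by (\ref{eq:local}) and
(\ref{eq:base}), the right side of (\ref{eq:reduce}) is zero for $\tilde{U}=U$.
That is, $V\triangleq U+z^{2}$ solves the HJB equation, and along every
trajectory,
\begin{equation}
\dot{V}+Q+u^{2}=(u-u^{*})^{2},\qquad u^{*}\triangleq-z-\tfrac{1}{2}YU.
\label{eq:verify}
\end{equation}

Let $\theta\in\Theta$. Under any input, $\dot{a}$ is a nonnegative combination of
$\theta-a$ and $-a$, so $|a(t)|\leq\max\{|a(0)|,\frac{1}{2}\}$. The same holds for
$b$, since $1-k/\varepsilon>0$. Hence, $x_{a}$ and $x_{b}$ remain bounded. Since
$Q$ dominates a positive multiple of $V$, (\ref{eq:verify}) shows that under
$u=u^{*}$ the solution exists for all time, $V$ decays exponentially, $x\to0$, and
the cost is $V(x(0))$. Under any other input with finite cost,
$\liminf_{t\to\infty}V=0$, and (\ref{eq:verify}) shows that the cost is at least
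$V(x(0))$. Therefore,
\[
V_{\theta}^{*}=U+z^{2}=\sum_{l=0}^{2d}\theta^{l}V_{l},\qquad\forall\theta\in\Theta,
\]
where the functions $V_{l}$ depend on neither $\theta$ nor $k$. For $l\geq1$,
$V_{l}$ is independent of $z$, vanishes for $s\leq2$, and is independent of $s$
for $s\geq3$.

The basis $\sigma$ consists of $V_{0}$, a basis of the span of
$V_{1},\dots,V_{2d}$, and functions $\psi_{1},\dots,\psi_{J}$, where $J$ brings
the total to $L$. Thus,
\begin{equation}
J\geq L-2d-1\geq1.\label{eq:J}
\end{equation}
To define $\psi_{i}$, let $\psi(y)\geq0$ be a smooth function, supported in
$(-\varepsilon/2,\varepsilon/2)$, such that for some $y_{1}<y_{2}$,
\begin{equation}
\psi'\leq\varepsilon\ \text{everywhere},\qquad
\psi'(y_{1})<-2\max_{j}\max_{\Theta}p_{j},\qquad\psi'(y_{2})>0.\label{eq:psi}
\end{equation}
A function with two humps, each of which rises slowly and falls steeply, has these
properties. Let $\alpha_{1}(s),\dots,\alpha_{J}(s)\in[0,1]$ be smooth functions
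with disjoint supports in $(5,6)$, each equal to $1$ on some open interval, and
let
\[
\psi_{i}\triangleq\alpha_{i}(s)\psi(y),\qquad
\psi_{i}'\triangleq\partial_{y}\psi_{i},\qquad
k\triangleq\tfrac{1}{4}\kappa\beta^{2}\sum_{i=1}^{J}\psi_{i}'.
\]
This function $k$ has the properties required in Section \ref{sec:system}.

In a vanishing linear combination of the components of $\sigma$, the coefficient
of $V_{0}$ is zero because only $V_{0}$ depends on $z$. The contribution of the
$\psi_{i}$ is then independent of $s$ for $s\geq3$ and is zero for $s\geq6$, so it
is identically zero. Hence, the components of $\sigma$ are linearly independent,
and (\ref{eq:plant}) with this basis is a smooth exact problem.

Let $E_{i}\in\R^{L}$ be the unit vector with $E_{i}^{T}\sigma=\psi_{i}$. On the
support of $\psi_{i}$, $X\psi_{i}=\frac{1}{4}\kappa\beta^{2}(\psi_{i}')^{2}$,
$Y\psi_{i}=\beta\psi_{i}'$, and $YU=\beta p(\varphi,\theta)$. Substituting
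$\tilde{U}=U+v\psi_{i}$ into (\ref{eq:reduce}) yields
\begin{equation}
\delta(x,\theta,W_{\theta}+vE_{i})
=\tfrac{1}{4}\beta^{2}v\,\psi_{i}'\left((\kappa-v)\psi_{i}'-2p(\varphi,\theta)\right),
\qquad\forall v\in\R,\label{eq:key}
\end{equation}
where the right side is zero off the support of $\psi_{i}$. Differentiating at
$v=0$ when $\kappa=0$, and setting $v=1$ when $\kappa=1$,
\begin{align}
E_{i}^{T}\omega(x,\theta,W_{\theta})&=-\tfrac{1}{2}\beta^{2}\psi_{i}'\,p(\varphi,\theta),
&&\text{if }\kappa=0,\label{eq:key0}\\
\delta(x,\theta,W_{\theta}+E_{i})&=-\tfrac{1}{2}\beta^{2}\psi_{i}'\,p(\varphi,\theta),
&&\text{if }\kappa=1.\label{eq:key1}
\end{align}

\begin{rem}\label{rem:tracking}
Any locally Lipschitz reference generator with a compact forward invariant set can
be included. Append integrators $\dot{x}'=u'$ whose desired trajectory is produced
by that generator, add the squared norm of their tracking error to $Q$ and to
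$V_{0}$, and let $R$ be the identity. The problem remains exact, $L$ is unchanged,
and so is (\ref{eq:key}). Hence, the subsequent results for (\ref{eq:plant}) hold
for moving desired trajectories, with $n$ and $m$ increased by the dimension of
the generator.
\end{rem}

\section{Lower bound analysis}

The $JK$ sets
\[
\Omega_{ij}\triangleq\left\{x\in\supp\psi_{i}\mid\varphi\in I_{j}\right\}
\]
are pairwise disjoint. An index $j$ is said to be \emph{covered} by $S$ if $S$
meets $\Omega_{ij}$ for every $i=1,\dots,J$. A set of $N$ points covers at most
$N/J$ indices.

\begin{thm}\label{thm:main}
For every $L\geq9$, there are two smooth exact problems with $L$ basis functions,
$n=6$, $m=1$, $P=1$, and $\Theta=[-\frac{1}{2},\frac{1}{2}]$, and there is a
nonempty finite set $\Theta_{0}\subset\Theta$, such that the following hold for
every set $S\subset\Z$ of $N$ points.
\begin{enumerate}
\item In the first problem, $S$ is exciting at no more than a fraction $16N/L^{2}$
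of the parameters in $\Theta_{0}$.
\item In the second problem, for all $\theta\in\Theta_{0}$ except a fraction of at
most $16N/L^{2}$, $S$ is not conclusive at $\theta$, and there is a vector
$W^{\circ}$ such that $\delta(\cdot,\theta,W^{\circ})=0$ on $S$ and
$W^{\circ T}\sigma\geq V_{\theta}^{*}$. For every $w$ in a neighborhood of
$W^{\circ}$, the policy $\hat{\mu}(\cdot,w)$ yields $\|e(t)\|\geq5$ for all
$t\geq0$, and infinite cost, from a nonempty open set of initial states.
\end{enumerate}
In particular, if $N<L^{2}/16$, then each failure occurs for some
$\theta\in\Theta$.
\end{thm}

\begin{IEEEproof}
Let $K\triangleq\lceil L/8\rceil\geq2$, let
$\Theta_{0}\triangleq\{\vartheta_{1},\dots,\vartheta_{K}\}$ consist of distinct
points of $\Theta$, and let
\[
p_{j}(\theta)\triangleq\prod_{l\neq j}
\left(\frac{\theta-\vartheta_{l}}{\vartheta_{j}-\vartheta_{l}}\right)^{2}.
\]
These polynomials are nonnegative, have no common zero, and have degree $d=2K-2$,
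where $2d+2\leq L$. Writing $K=L/8+t$ with $0\leq t<1$, (\ref{eq:J}) gives
\[
JK\geq(L-4K+3)K=\frac{L^{2}}{16}+\frac{3L}{8}+3t-4t^{2}>\frac{L^{2}}{16}.
\]
Hence, the fraction of covered indices is at most $16N/L^{2}$. Let $j$ be an index
that is not covered, select $i$ such that $S\cap\Omega_{ij}=\emptyset$, and let
$\theta=\vartheta_{j}$. Since $p_{l}(\vartheta_{j})=0$ for $l\neq j$, the function
$\beta^{2}\psi_{i}'\,p(\varphi,\theta)$ vanishes outside $\Omega_{ij}$, and in
particular, on $S$. It is not identically zero, because $p_{j}(\vartheta_{j})=1$.

For the first problem, let $\kappa=0$. By (\ref{eq:key0}), $E_{i}$ is orthogonal
to all the regressors on $S$, so $S$ is not exciting at $\theta$.

For the second problem, let $\kappa=1$ and $W^{\circ}\triangleq W_{\theta}+E_{i}$.
By (\ref{eq:key1}), the BE of $W^{\circ}$ vanishes on $S$ but not on $\Z$, and
$W^{\circ T}\sigma=V_{\theta}^{*}+\psi_{i}\geq V_{\theta}^{*}$. To analyze the
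policy, let $\|w-W^{\circ}\|\leq\frac{1}{2}$ and write
$w^{T}\sigma=w_{0}z^{2}+U_{w}$, where $w_{0}\geq\frac{1}{2}$ is the weight of
$V_{0}$ and $U_{w}$ is independent of $z$. The policy is
$u=-w_{0}z-\frac{1}{2}YU_{w}$. In the region where $\alpha_{i}(s)=1$ and
$|y|\leq\varepsilon/2$, the function $\partial_{y}\sigma$ is bounded, and the
closed-loop system satisfies $\dot{s}=0$, $\dot{\varphi}=1$, and
\[
\dot{z}=-w_{0}z-\tfrac{1}{2}\beta\,\partial_{y}U_{w},\qquad
\dot{y}=k+\beta(1-w_{0})z-\tfrac{1}{2}\beta^{2}\partial_{y}U_{w}.
\]
If $|z(0)|<1$, then $z$ is bounded, uniformly in $w$, for as long as the state
remains in this region. For $w=W^{\circ}$, $w_{0}=1$ and
$\beta\,\partial_{y}U_{w}=\beta(p+\psi')$. Since $k=\frac{1}{4}\beta^{2}\psi'$ in
the region,
\begin{equation}
\left|\dot{y}+\tfrac{1}{4}\beta^{2}(\varphi)\left(2p(\varphi,\theta)+\psi'(y)\right)\right|
\leq\Delta,\label{eq:ydot}
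\end{equation}
where $\Delta$ is a fixed multiple of $\|w-W^{\circ}\|$.

By (\ref{eq:psi}) and $p\geq0$, there are constants $h,m_{0}>0$ such that
$[y_{1}-h,y_{2}+h]\subset(-\varepsilon/2,\varepsilon/2)$ and, for all $\varphi$,
$2p+\psi'\leq-4m_{0}$ on $[y_{1}-h,y_{1}]$ and $2p+\psi'\geq4m_{0}$ on
$[y_{2},y_{2}+h]$. Let $w$ be so close to $W^{\circ}$ that
\[
2\pi\Delta<\min\left\{h,\;m_{0}\int_{0}^{2\pi}\beta^{2}\,d\varphi\right\}.
\]
While $y\in[y_{1}-h,y_{1}]$, (\ref{eq:ydot}) gives
$\dot{y}\geq m_{0}\beta^{2}-\Delta$. Over any time interval spent in this band,
each complete revolution of $\varphi$ increases $y$, and the remaining partial
revolution decreases $y$ by less than $h$. Hence, $y$ cannot pass from $y_{1}$ to
$y_{1}-h$. Similarly, $y$ cannot pass from $y_{2}$ to $y_{2}+h$. Consequently,
every trajectory that starts with $s$ in the interior of $\{\alpha_{i}=1\}$,
$y_{1}<y<y_{2}$, and $|z|<1$ is bounded and remains in the region for all time.
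Along it, $\|e\|\geq s\geq5$ and $Q\geq\underline{H}/2$, so the cost is infinite.
\end{IEEEproof}

\begin{rem}
Random selection does not avoid the bound. If $N$ points are drawn from any joint
distribution that does not depend on $\theta$, then averaging over $\Theta_{0}$
shows that, for some fixed $\theta$, they are exciting in the first problem with
probability at most $16N/L^{2}$. The same holds for conclusiveness in the second
problem.
\end{rem}

Theorem \ref{thm:main} establishes exact loss of rank at finitely many parameters.
The following result shows that an almost complete loss of excitation can occur on
a fixed proportion of the parameter range.

\begin{thm}\label{thm:robust}
For all integers $N\geq L\geq32$, there is a smooth exact problem with $L$ basis
functions, $n=6$, $m=1$, $P=1$, and $\Theta=[-\frac{1}{2},\frac{1}{2}]$ such that,
provided $\C$ contains $\{\zeta\in\Z\mid\|e\|\leq6\}$, every set $S\subset\Z$ of
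$N$ points satisfies
\[
\gamma(S,\theta)\leq8\exp\left(-\frac{L^{2}}{128N}\right)
\]
for all $\theta$ in a subset of $\Theta$ of Lebesgue measure at least
$\frac{1}{4}$.
\end{thm}

\begin{IEEEproof}
Let $r\triangleq\lfloor L/16\rfloor\geq L/24$ and $d\triangleq4r$, so that
$J\geq L-8r-1\geq15L/32$ by (\ref{eq:J}). Let
$K\triangleq\lceil64N/(15L)\rceil\leq79N/(15L)$, $h\triangleq1/(2K)$, and
$\vartheta_{j}\triangleq-\frac{1}{2}+(2j-1)h$. Apply the construction with
$\kappa=0$ and
\[
p_{j}(\theta)\triangleq1+T_{r}^{2}\left(1+h^{2}-(\theta-\vartheta_{j})^{2}\right),
\]
where $T_{r}$ is the Chebyshev polynomial of degree $r$. At most $N/J\leq K/2$
indices are covered. Hence, the disjoint intervals
$|\theta-\vartheta_{j}|\leq h/2$ that belong to the remaining indices have total
length at least $\frac{1}{4}$.

Let $\theta$ be in such an interval, and let $S\cap\Omega_{ij}=\emptyset$. For
$l\neq j$, $h\leq|\theta-\vartheta_{l}|\leq1$, so the argument of $T_{r}$ lies in
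$[0,1]$ and $p_{l}(\theta)\leq2$. Since $1+3h^{2}/4\geq\cosh h$,
\[
p_{j}(\theta)\geq T_{r}^{2}(\cosh h)=\cosh^{2}(rh)\geq\tfrac{1}{4}\exp(r/K).
\]
By (\ref{eq:key0}), $|E_{i}^{T}\omega|\leq\max|\psi'|$ on $S$, whereas
$|E_{i}^{T}\omega|$ attains the value $\frac{1}{2}p_{j}(\theta)\max|\psi'|$ on
$\C$. Thus, $\gamma(S,\theta)\leq8\exp(-r/K)$, and
$r/K\geq15L^{2}/(24\cdot79N)\geq L^{2}/(128N)$.
\end{IEEEproof}

For a constant oversampling ratio $N/L$, the bound in Theorem \ref{thm:robust} is
exponentially small in $L$, while the points in Theorem \ref{thm:upper} achieve
$\gamma\geq1/D$ for the same problem. A worst-case guarantee that $1/\gamma$ is
polynomially bounded on more than three quarters of $\Theta$ requires $N$ to be at
least of order $L^{2}/\log L$. The remaining term in (\ref{eq:D}), which accounts
for the number of parameters, is also necessary.

\begin{thm}\label{thm:P}
For all $L\geq4$ and $P\geq1$, there is a smooth exact problem with $n=3$, $m=1$,
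and a set $\Theta\subset\R^{P}$ of $P+1$ parameters, in which every set that is
exciting at all $\theta\in\Theta$, or conclusive at all $\theta\in\Theta$, has at
least $(L-3)(P+1)$ points. Consequently, let $N^{*}(L,P)$ be the least integer
such that every exact problem with $L$ basis functions and $P$ parameters has a
set of at most $N^{*}(L,P)$ points that is exciting at all $\theta\in\Theta$.
Then, for $L\geq9$ and $P\geq1$,
\begin{equation}
\max\left\{\frac{L^{2}}{16},\;(L-3)(P+1)\right\}\leq N^{*}(L,P)
\leq1+L(P+1)+\frac{L(L+1)}{2}.\label{eq:sandwich}
\end{equation}
The same bounds hold for conclusive sets.
\end{thm}

\begin{IEEEproof}
Let $x=(\xi,z)\in\R^{2}\times\R$, and let $(s,\varphi)$ be polar coordinates for
$\xi$. For $j=0,\dots,P$, let $\varphi_{j}\triangleq j\pi/(2P+2)$ and define the
positive definite quadratic form
$U_{j}\triangleq\xi^{T}\Sigma_{j}\xi=s^{2}(2+\cos2(\varphi-\varphi_{j}))$, with
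$\Sigma_{j}$ symmetric. For $s>0$, $\partial_{\varphi}U_{j}$ vanishes only on the
four rays $\varphi\in\varphi_{j}+\frac{\pi}{2}\mathbb{Z}$. Enclose these rays in a
union $O_{j}$ of open sectors, such that $O_{0},\dots,O_{P}$ are disjoint. Let
$\chi_{j}(\xi)\in[0,1]$ be smooth, equal to $1$ on the rays and for
$s\notin(1,4)$, and equal to $0$ on $\{2\leq s\leq3\}\setminus O_{j}$. The vector
field
\[
Y_{j}\triangleq\tfrac{1}{2}\chi_{j}\,(\Sigma_{j}^{-1}\xi)\cdot\nabla_{\xi}
+(1-\chi_{j})(\partial_{\varphi}U_{j})\,\partial_{\varphi}
\]
satisfies
$Y_{j}U_{j}=\chi_{j}s^{2}+(1-\chi_{j})(\partial_{\varphi}U_{j})^{2}>0$ for $s>0$.
The field $Z_{j}\triangleq-s^{2}Y_{j}/(Y_{j}U_{j})$ equals $-Y_{j}$ near the
origin, so it is smooth. It satisfies $Z_{j}U_{j}=-s^{2}$, and it is tangent to
the circles wherever $\chi_{j}=0$.

Let $f_{0}\triangleq Z_{0}$, $f_{l}\triangleq Z_{l}-Z_{0}$,
$g\triangleq\partial_{z}$, $Q\triangleq s^{2}+z^{2}$, $R\triangleq1$,
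$h_{d}\triangleq0$, and $X_{d}\triangleq\{0\}$. Let $\Theta$ consist of the origin
and the unit coordinate vectors, so that the possible drifts are
$Z_{0},\dots,Z_{P}$. For the drift $Z_{j}$, the state $\xi$ converges to zero
regardless of the input, the optimal policy is $u=-z$, and the value function is
$U_{j}+z^{2}$. Let $\sigma$ consist of $2s^{2}+z^{2}$, $\xi_{1}^{2}-\xi_{2}^{2}$,
$\xi_{1}\xi_{2}$, and $L-3$ nonzero smooth functions $\psi_{i}(s)$ with disjoint
supports in $(2,3)$. This problem is exact, and
$\delta(\cdot,\theta,W_{\theta}+vE_{i})=vZ_{j}\psi_{i}$. The function
$Z_{j}\psi_{i}$ vanishes unless $\xi\in O_{j}\cap\supp\psi_{i}$. It is not
identically zero, because every trajectory eventually leaves $\supp\psi_{i}$.
Hence, a set $S$ that misses one of these $(L-3)(P+1)$ disjoint regions is neither
exciting nor conclusive at the corresponding parameter. The bounds in
(\ref{eq:sandwich}) follow from this example, Theorem \ref{thm:upper}, and Theorem
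\ref{thm:main} with $f_{2}=\dots=f_{P}=0$.
\end{IEEEproof}

\section{Stability analysis}

The rank condition can be monitored online. The following result shows that the
spurious solution in Theorem \ref{thm:main} can pass such a test and attract the
weights. In the second problem of that theorem, $\nabla\sigma(0)=0$ and
$f_{\theta}(0)=0$. Hence, a system that starts with $e=0$ remains there, and the
weights evolve exactly according to (\ref{eq:critic}) and (\ref{eq:actor}).

\begin{cor}\label{cor:attract}
Let $S$, $\theta$, and $W^{\circ}$ be as in the proof of part 2 of Theorem
\ref{thm:main}. Suppose that $e\equiv0$, $\hat{\theta}\equiv\theta$, and $\Gamma$
is constant, and fix $\eta_{c2},\eta_{a2},\nu>0$. Provided the vectors
$\omega(\zeta,\theta,W^{\circ})$, $\zeta\in S$, span $\R^{L}$ and $\eta_{a1}$ is
sufficiently large, the update laws (\ref{eq:critic})--(\ref{eq:actor}) have a
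locally exponentially stable equilibrium whose policy has infinite cost from a
nonempty open set of initial states. The rank condition (\ref{eq:rank}) holds on
all runs that start sufficiently near this equilibrium. The spanning hypothesis
can always be met, with the same $W^{\circ}$, by adding at most $L$ points to $S$.
\end{cor}

\begin{IEEEproof}
Let $\varsigma\triangleq1/\eta_{a1}$, and let $\Lambda^{\circ}$ be the value of
$\Lambda$ at $\hat{W}_{a}=W^{\circ}$, which is positive definite by hypothesis.
After (\ref{eq:actor}) is multiplied by $\varsigma$, the equilibrium equations are
smooth in $(\hat{W}_{c},\hat{W}_{a},\varsigma)$. At $\varsigma=0$, they are solved
by $\hat{W}_{c}=\hat{W}_{a}=W^{\circ}$. By (\ref{eq:deltahat}), each
$\hat{\delta}_{\zeta}$ vanishes at this point, along with its derivative with
respect to $\hat{W}_{a}$. The Jacobian with respect to the weights is therefore
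\[
\begin{bmatrix}-\eta_{c2}\Gamma\Lambda^{\circ}&0\\ I&-I\end{bmatrix},
\]
which is invertible. By the implicit function theorem, there is an equilibrium
within $O(\varsigma)$ of $(W^{\circ},W^{\circ})$. In terms of the deviation
$r=(r_{c},r_{a})$ from this equilibrium, the linearized dynamics are
\[
\dot{r}_{c}=-\eta_{c2}\Gamma\Lambda^{\circ}r_{c}+O(\varsigma)r,\qquad
\varsigma\dot{r}_{a}=r_{c}-r_{a}+O(\varsigma)r.
\]
With $\ell\triangleq\eta_{c2}\lambda_{\min}(\Lambda^{\circ})$, the time derivative
of $r_{c}^{T}\Gamma^{-1}r_{c}+\ell\varsigma\|r_{a}\|^{2}$ is at most
$-(\ell-O(\varsigma))\|r\|^{2}$. Hence, the equilibrium is locally exponentially
stable for small $\varsigma$. The rank condition follows from continuity of
$\Lambda$, and the claim about the policy follows from Theorem \ref{thm:main}.

For the last claim, the BE of $W^{\circ}$ vanishes outside $\Omega_{ij}$, so it
suffices to show that the regressors at $(\theta,W^{\circ})$ outside $\Omega_{ij}$
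span $\R^{L}$. Let $v$ be orthogonal to all of them. The set $\{s<4\}$ is forward
invariant, and on it the policy of $W^{\circ}$ is the optimal policy. Hence,
$v^{T}\sigma$ is constant along trajectories that converge to zero, and
$v^{T}\sigma=0$ for $s<4$. It follows that the coefficient of $V_{0}$ is zero.
Since the other $V_{l}$ are independent of $s$ for $s\geq3$, their contribution
vanishes everywhere, and $v^{T}\sigma=\sum_{l}v_{l}\psi_{l}$. On $\Omega_{lj'}$
with $j'\neq j$, $p(\varphi,\theta)=0$ and
$\dot{y}=k-\frac{1}{2}\beta^{2}\psi_{i}'$, so
$v^{T}\omega=\pm\frac{1}{4}v_{l}\beta^{2}(\psi_{l}')^{2}$. Since $K\geq2$, such an
index $j'$ exists, and $v=0$.
\end{IEEEproof}

Corollary \ref{cor:attract} is consistent with the stability theorem in
\cite{Kamalapurkar2017}, which restricts the gains and the initial weight errors.
It also concerns learning from simulated experience only. A trajectory that enters
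$\Omega_{ij}$ during learning can expose the nonzero BE there.

\section{Conclusion}

For exact bases and drift dynamics that are affine in $P\geq1$ parameters, the
worst-case number of fixed extrapolation points needed for full rank at the ideal
weights, or for certification of a solution of the HJB equation, is shown to be of
order $L(L+P)$. The quadratic term is already present with one unknown scalar in a
system of fixed dimension. Thus, oversampling as proposed in
\cite{Kamalapurkar2017} can be turned into an a priori guarantee near compact sets
of admissible estimates, but only with a ratio $N/L$ that grows linearly in $L$ in
the worst case.

The lower bounds do not apply to points that move (cf. \cite{Rosenfeld2016}) or
that are reselected online, which is also suggested in \cite{Kamalapurkar2017}.
Since $L$ points give full rank at any one admissible pair, reselection can reduce
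the number of points in use by a factor of order $L$. The examples are smooth but
not analytic, their bases are designed for the purpose, and the derivatives of
their data are not shown to be bounded uniformly in $L$. Fewer points may suffice
for particular bases. Theorem \ref{thm:upper} does not assert that the estimates
remain near the admissible set. Determination of the leading constant for $P=1$,
which lies between $\frac{1}{16}$ and $\frac{1}{2}$, remains open.

\begin{thebibliography}{99}

\bibitem{Vamvoudakis2010}
K.~G. Vamvoudakis and F.~L. Lewis, ``Online actor-critic algorithm to solve the
continuous-time infinite horizon optimal control problem,'' \emph{Automatica},
vol.~46, no.~5, pp.~878--888, 2010.

\bibitem{Kamalapurkar2015}
R.~Kamalapurkar, H.~Dinh, S.~Bhasin, and W.~E. Dixon, ``Approximate optimal
trajectory tracking for continuous-time nonlinear systems,'' \emph{Automatica},
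vol.~51, pp.~40--48, 2015.

\bibitem{Kamalapurkar2016}
R.~Kamalapurkar, P.~Walters, and W.~E. Dixon, ``Model-based reinforcement learning
for approximate optimal regulation,'' \emph{Automatica}, vol.~64, pp.~94--104,
2016.

\bibitem{Kamalapurkar2017}
R.~Kamalapurkar, L.~Andrews, P.~Walters, and W.~E. Dixon, ``Model-based
reinforcement learning for infinite-horizon approximate optimal tracking,''
\emph{IEEE Trans. Neural Netw. Learn. Syst.}, vol.~28, no.~3, pp.~753--758, 2017.
Numbering refers to the arXiv version of June 2015.

\bibitem{Beard1997}
R.~W. Beard, G.~N. Saridis, and J.~T. Wen, ``Galerkin approximations of the
generalized Hamilton-Jacobi-Bellman equation,'' \emph{Automatica}, vol.~33,
no.~12, pp.~2159--2177, 1997.

\bibitem{Sontag2002}
E.~D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments
are enough for identification,'' \emph{J. Nonlinear Sci.}, vol.~12, pp.~553--583,
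2002.

\bibitem{Lattimore2020}
T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz, ``Learning with good feature
representations in bandits and in RL with a generative model,'' in \emph{Proc.
Int. Conf. Mach. Learn.}, 2020, arXiv:1911.07676.

\bibitem{Yao2026}
C.~Yao, Y.~P. Zhang, L.~Yang, and Y.~Zhu, ``A model-free continuous-time RL
algorithm from discrete-time off-policy data with end-to-end guarantees,''
arXiv:2610.28915, 2026.

\bibitem{Zanette2021}
A.~Zanette, ``Exponential lower bounds for batch reinforcement learning: Batch RL
can be exponentially harder than online RL,'' in \emph{Proc. Int. Conf. Mach.
Learn.}, 2021.

\bibitem{Lee2026}
D.~Lee and H.~Yang, ``Bellman residual minimization for control: Geometry,
stationarity, and convergence,'' arXiv:2601.18840, 2026.

\bibitem{Nevistic1996}
V.~Nevisti\'c and J.~A. Primbs, ``Constrained nonlinear optimal control: A
converse HJB approach,'' California Institute of Technology, Tech. Rep. CIT-CDS
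96-021, 1996.

\bibitem{Weisz2021}
G.~Weisz, P.~Amortila, B.~Janzer, Y.~Abbasi-Yadkori, N.~Jiang, and
C.~Szepesv\'ari, ``On query-efficient planning in MDPs under linear realizability
of the optimal state-value function,'' in \emph{Proc. Conf. Learn. Theory}, 2021,
arXiv:2102.02049.

\bibitem{Awerbuch2008}
B.~Awerbuch and R.~Kleinberg, ``Online linear optimization and adaptive routing,''
\emph{J. Comput. Syst. Sci.}, vol.~74, no.~1, pp.~97--114, 2008.

\bibitem{Rosenfeld2016}
R.~Kamalapurkar, J.~A. Rosenfeld, and W.~E. Dixon, ``Efficient model-based
reinforcement learning for approximate online optimal control,''
\emph{Automatica}, vol.~74, pp.~247--258, 2016.

\end{thebibliography}

\end{document}
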